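# Learning-Augmented $k$-means Clustering by Trimming: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Ergun, Feng, Silwal, Woodruff and Zhou states that cluster labels with error rate at most $\alpha<1/7$ can be turned into a $(1+20\alpha)$-approximate $k$-means solution in $O(kdn\log n)$ time. We prove this guarantee with a counting argument and one application of the Cauchy–Schwarz inequality. We keep their coordinate-wise algorithm and use the ordinary trimmed mean as its one-dimensional subroutine. The result is deterministic, holds for every $\alpha<1/2$ and all cluster sizes, and finds the centers in $O(nd)$ time. Its approximation factor is $(1+\alpha)/(1-2\alpha)$, which is at most $1+4.2\alpha$ in the original range. Some change of subroutine is necessary: we show that the original one violates the stated bound at $\alpha=1/8$.

## 1 Introduction

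The input to the $k$-means problem is a set $X$ of $n$ points in $\mathbb R^d$. The task is to choose a set $C$ of $k$ centers that minimizes

$$\operatorname{cost}(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|_2^2 .$$

We write $\mathrm{OPT}$ for the minimum. Approximating it within a factor close to $1$ is NP-hard. Ergun et al. (2022) showed that this obstacle disappears when a predictor labels most points correctly, even if an adversary chooses the mistakes. This paper gives a short proof of their result.

**Formal learning-augmented problem definition.** We use the model of Ergun et al. There is an unknown *reference clustering* $X=P_1\cup\dots\cup P_k$ whose cluster means $\mu_1,\dots,\mu_k$ satisfy

$$\sum_{i=1}^k\operatorname{cost}(P_i,\mu_i)\le(1+\alpha)\,\mathrm{OPT}.\tag{1}$$

A predictor $\Pi$ gives each point a label in $\{1,\dots,k\}$, and $Y_i$ denotes the set of points labeled $i$. The predictor has *label error rate* at most $\alpha$ if every label has precision and recall at least $1-\alpha$, that is,

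$$|P_i\cap Y_i|\ge(1-\alpha)\max(|P_i|,|Y_i|)\qquad\text{for all } i.\tag{2}$$

The algorithm is given $X$, the labels and $\alpha$.

### 1.1 Motivation for Our Work

**The original theorem.** Theorem 2.1 of Ergun et al. assumes (1) and (2). It also assumes that $10\log n/\sqrt n<\alpha<1/7$ and that $|P_i|\ge\gamma\eta k/\alpha$ for all $i$, where $\gamma$ is a large constant. It asserts that their algorithm finds a $(1+20\alpha)$-approximation with probability $1-1/\eta$ in $O(kdn\log n)$ time.

That algorithm passes each coordinate of each $Y_i$ to a subroutine CrdEst. The subroutine splits the values at random, finds a shortest interval containing a $1-5\alpha$ fraction of one half, and averages the values of the other half that lie in this interval. Its analysis takes eight lemmas, together with Chernoff bounds.

**The simplest earlier proof.** The simplest proof of this guarantee that we know is due to Nguyen, Chaturvedi and Nguyen (2023). They also replace the subroutine, and average the window of $(1-\alpha)|Y_i|$ consecutive values that has the least variance. Besides the bias–variance identity, their proof has five steps:

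1. A large subset has nearly the same mean as the whole set.
2. The best window is also best among all subsets of its size.
3. Its variance is at most that of the correctly labeled points.
4. The means of these two sets are close, by applying step 1 twice to their intersection.
5. The resulting bound transfers from the correctly labeled points to the whole cluster.

**What can be removed.** Both subroutines optimize a measure of spread. Both proofs must then bound that spread and pass through a chain of intermediate means. The trimmed mean needs neither, because the order of the values alone compares it with a large subset of the true cluster. Our proof uses step 1 once and replaces steps 2–5 by counting.

### 1.2 Our Results

Theorem 2.1 below gives every guarantee of the original theorem under weaker hypotheses. The table compares the stated bounds. Nguyen et al. take the reference clustering to be optimal, so we list that case separately.

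| | Reference clustering | Factor | Range of $\alpha$ | Time to find centers |
|---|---|---|---|---|
| Ergun et al. (randomized, large clusters) | $(1+\alpha)$-approximate | $1+20\alpha$ | $(\frac{10\log n}{\sqrt n},\frac17)$ | $O(kdn\log n)$ |
| This paper | $(1+\alpha)$-approximate | $\frac{1+\alpha}{1-2\alpha}$ | $[0,\frac12)$ | $O(nd)$ |
| Nguyen et al. | optimal | $\frac{1+2\alpha}{(1-\alpha)(1-2\alpha)}$ | $[0,\frac12)$ | $O(nd\log n)$ |
| This paper | optimal | $\frac1{1-2\alpha}$ | $[0,\frac12)$ | $O(nd)$ |

Our theorem departs from the original statement in one respect: it uses the trimmed mean in place of CrdEst. Proposition B.1 shows that the original statement is false for CrdEst as written, so any proof covering the full range of $\alpha$ must modify the algorithm. Proposition B.2 shows that our one-dimensional bound is best possible.

The whole proof of Theorem 2.1 is in Appendix A, and it uses neither proposition. The only result it quotes is linear-time selection. Sorting in its place would already meet the original time bound.

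### 1.3 Related Work

**Learning-augmented clustering.** The model and the reduction to one label and one coordinate come from Ergun et al. (2022). Nguyen et al. (2023) made the algorithm deterministic, removed the assumption on cluster sizes, and extended the range to $\alpha<1/2$. Huang et al. (2025) use sampling to avoid sorting while keeping a factor of $1+O(\alpha)$. Cheng et al. (2026) give sampling algorithms for $k$-median and $k$-means. Gamlath et al. (2022) study related models of label noise.

**Trimmed means.** The estimator is classical; see Tukey (1962). Lugosi and Mendelson (2021), who study a variant, and Oliveira, Orenstein and Rico (2025) prove that it is optimal up to constants for adversarially contaminated random samples. Our ordering step is a form of the comparison between contaminated and clean trimmed means in Proposition 3.3.2 of the latter paper. Coordinate-wise trimming is also standard in Byzantine-robust learning (Yin et al., 2018). In that setting, where points are inserted but not removed, Allouah et al. (2023) prove a deterministic error bound of the same order as ours.

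**Means of subsets.** Our Cauchy–Schwarz step is a form of the classical bound on how far the mean of a subset can lie from the overall mean (Samuelson, 1968; Mallows and Richter, 1969). Versions of it appear as Lemma A.2 of Ergun et al. and Lemma 3 of Nguyen et al. Our contribution is to show that one use of it, on a suitable subset, proves the whole clustering theorem with the sharp one-dimensional constant.

## 2 Learning-Augmented $k$-means Algorithm

**Preliminaries.** Points keep their identities when we project them to a coordinate, so a set may contain several points with the same value. Ties are broken arbitrarily. By (2), $Y_i$ is empty exactly when $P_i$ is, and we ignore such labels. Arithmetic operations and comparisons take unit time.

### 2.1 Our Algorithm

Algorithm 1 is the outer loop of Ergun et al., and Algorithm 2 takes the place of CrdEst.

> **Algorithm 1: Learning-augmented $k$-means clustering**
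>
> **Input:** predicted clusters $Y_1,\dots,Y_k$ and a parameter $\alpha\in[0,1/2)$.
>
> 1. For each label $i$ and coordinate $j$, let $c_{ij}$ be the output of Trim on the $j$-th coordinates of $Y_i$.
> 2. Return the centers $c_i=(c_{i1},\dots,c_{id})$ for $i=1,\dots,k$.

> **Algorithm 2: Coordinate-wise estimation Trim**
>
> **Input:** a set $Y$ of $m\ge1$ points on the real line and a parameter $\alpha\in[0,1/2)$.
>
> 1. Discard the $t=\lfloor\alpha m\rfloor$ smallest and the $t$ largest points.
> 2. Return the mean of the remaining $m-2t\ge1$ points.

To see why this works, suppose that the output $z$ lies to the right of the true mean. Each mislabeled point that survives the trimming can be exchanged for a correctly labeled point that was discarded on the right, and such exchanges never lower the average. Hence a large part of the true cluster, in fact a $1-2\alpha$ fraction, has mean at least $z$. The other points must account for the entire gap between $z$ and the true mean. Since they are few, they lie so far away that the cost of the gap is small compared with the cost of the cluster.

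**Theorem 2.1.** *Let $0\le\alpha<1/2$, and let $\Pi$ have label error rate at most $\alpha$ with respect to a $(1+\alpha)$-approximately optimal clustering $P_1,\dots,P_k$. Then Algorithm 1 deterministically computes, in $O(nd)$ time, a set $C$ of centers with*

$$\operatorname{cost}(X,C)\le\frac1{1-2\alpha}\sum_{i=1}^k\operatorname{cost}(P_i,\mu_i)\le\frac{1+\alpha}{1-2\alpha}\,\mathrm{OPT}.$$

**Recovering the original guarantee.** The factor equals $1+3\alpha/(1-2\alpha)$. This is at most $1+4.2\alpha$ for $\alpha\le1/7$, and at most $1+20\alpha$ for all $\alpha\le17/40$. The bound holds with probability $1$, which covers every $\eta$. Assigning each point to its nearest center takes a further $O(kdn)$ time, still within the original bound of $O(kdn\log n)$.

## A Appendix

### A.1 Proof of Theorem 2.1

We need one lemma, which concerns a single label and a single coordinate.

**Lemma A.1.** *Let $0\le\alpha<1/2$, and let $P,Y$ be nonempty finite sets of points on the real line with $|P\cap Y|\ge(1-\alpha)\max(|P|,|Y|)$. Let $\mu$ be the mean of $P$, and let $z$ be the output of Trim on $Y$. Then*

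$$\operatorname{cost}(P,\mu)\ge(1-2\alpha)\operatorname{cost}(P,z).$$

*Proof of Theorem 2.1.* By (2), Lemma A.1 applies to each coordinate of each pair $P_i,Y_i$. Squared distances add over coordinates, so

$$\operatorname{cost}(X,C)\le\sum_{i=1}^k\operatorname{cost}(P_i,c_i)\le\frac1{1-2\alpha}\sum_{i=1}^k\operatorname{cost}(P_i,\mu_i).$$

The second inequality of the theorem follows from (1).

An element of any given rank among $m$ numbers can be found deterministically in $O(m)$ time (Blum et al., 1973). Trim needs two such selections and one scan, so the total time is $O(d\sum_i|Y_i|)=O(nd)$. $\square$

### A.2 Proof of the Auxiliary Lemma

*Proof of Lemma A.1.* Trim commutes with translations and with the reflection $x\mapsto-x$, so we may assume that $z=0$ and $\mu\le0$. Let $m=|Y|$, let $L$ consist of the $t=\lfloor\alpha m\rfloor$ smallest points of $Y$, and put

$$S=(P\cap Y)\setminus L.$$

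*The set $S$ is large.* Since $t\le\alpha m\le\frac{\alpha}{1-\alpha}|P\cap Y|$, we have

$$|S|\ge|P\cap Y|-t\ge\frac{1-2\alpha}{1-\alpha}\,|P\cap Y|\ge(1-2\alpha)|P|.$$

*The mean of $S$ is nonnegative.* The integer $|Y\setminus P|$ is at most $\alpha m$, and hence at most $t$. So $S$ consists of at least $m-2t$ points of $Y\setminus L$. Its mean is therefore at least the mean of the $m-2t$ smallest points of $Y\setminus L$, which is $z=0$.

It follows that $\sum_{x\in P\setminus S}x\le\sum_{x\in P}x=|P|\mu\le0$. By the Cauchy–Schwarz inequality,

$$|P|^2\mu^2\le\Big(\sum_{x\in P\setminus S}x\Big)^2\le|P\setminus S|\sum_{x\in P}x^2\le2\alpha|P|\operatorname{cost}(P,0).$$

Hence $\operatorname{cost}(P,\mu)=\operatorname{cost}(P,0)-|P|\mu^2\ge(1-2\alpha)\operatorname{cost}(P,0)$. $\square$

## B Lower Bounds

We first show why the subroutine has to change. Given $2m$ values, CrdEst splits them uniformly at random into halves $X_1$ and $X_2$. It finds the shortest interval $I$ containing at least $(1-5\alpha)m$ points of $X_1$ and returns the mean of $X_2\cap I$. If that set is empty the output is undefined, and we allow it to return any point of $I$.

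**Proposition B.1.** *Let $\alpha=1/8$ and $k=d=2$. For every integer $q\ge1$, there is an instance whose two optimal clusters have $16q$ points each, and a predictor with label error rate $\alpha$, on which Algorithm 1 with CrdEst in place of Trim has cost greater than $(1+20\alpha)\mathrm{OPT}$ with probability at least $1/4$.*

For $\eta=5$ and large $q$, these instances satisfy all hypotheses of Theorem 2.1 of Ergun et al., which would bound the failure probability by $1/5$. The example concerns the constant $20$ near the top of the stated range. It does not contradict a $1+O(\alpha)$ bound for CrdEst at small $\alpha$.

*Proof.* Let $P_1$ consist of $4q$ copies of $(0,0)$, $2q$ copies of $(1,0)$, and $10q$ distinct points $(x,0)$ with $1<x\le1.01$. Let $H=10q$, and let $P_2$ be the image of $P_1$ under $(x,y)\mapsto(1-x,H-y)$. The predictor mislabels exactly the $2q$ copies of $(1,0)$ and their $2q$ images at $(0,H)$. Then $|Y_i|=16q$ and $|P_i\cap Y_i|=14q$, so (2) holds.

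The cost of $P_1$ about $(3/4,0)$ is at most $4q(0.75)^2+12q(0.26)^2<3.1q$, so the clustering $P_1,P_2$ costs less than $6.2q$. Any other clustering groups a point of $P_1$ with a point of $P_2$, and thus costs at least $H^2/2\ge50q$. Hence $P_1,P_2$ is optimal and $\mathrm{OPT}<6.2q$.

Now run CrdEst on $Y_1$. Here $m=8q$, and $I$ must contain $3q$ points of $X_1$.

- In the first coordinate, $Y_1$ has $6q$ zeros and no other repeated value. By symmetry between the halves, $X_1$ receives at least $3q$ zeros with probability at least $1/2$. In that case $I=\{0\}$.
- In the second coordinate, $X_1$ always has at least $6q$ zeros and at most $2q$ other values, so $I=\{0\}$.

Thus $c_1=(0,0)$ with probability at least $1/2$. Symmetrically and independently, $c_2=(1,H)$ with probability at least $1/2$. When both events occur, the $12q$ points of $P_1$ with $x\ge1$ and their $12q$ images are all at distance at least $1$ from both centers. The cost is then at least

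$$24q>3.5\cdot6.2q>(1+20\alpha)\,\mathrm{OPT}.\qquad\square$$

The repeated points are not essential. Adding a third coordinate with distinct, sufficiently small values separates them and preserves the bounds $6.2q$ and $24q$.

Finally, we show that no other deterministic subroutine improves Lemma A.1.

**Proposition B.2.** *Let $\alpha\in(0,1/2)$ be rational. For every deterministic rule that computes a number $z$ from $Y$ and $\alpha$, there are sets $P,Y$ satisfying the hypothesis of Lemma A.1 for which $0<\operatorname{cost}(P,\mu)\le(1-2\alpha)\operatorname{cost}(P,z)$.*

*Proof.* Write $\alpha=t/m$. Let $Y$ have $t$ points at $-1$, $m-2t$ points at $0$, and $t$ points at $1$. By symmetry, assume that the rule returns $z\le0$. Form $P$ from $Y$ by deleting the points at $-1$ and adding $t$ new points at $1$. Then $|P|=m$ and $|P\cap Y|=(1-\alpha)m$. Moreover $\operatorname{cost}(P,z)\ge2t$, while $\mu=2\alpha$ and $\operatorname{cost}(P,\mu)=2t(1-2\alpha)$. $\square$
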